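# Forecasting for Every Agent with Three Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online forecasts that give low swap regret to every agent who best responds to them. For binary outcomes, the optimal rate is $\tilde\Theta(\sqrt T)$, however many actions the agents have. We determine the optimal exponent in the next case: with three outcomes, it is $3/5$. First, we show that one forecaster gives all agents swap regret $T^{3/5+o(1)}$. This holds for any two-dimensional outcome space and for the stronger calibration decision loss. Second, we prove an $\Omega(T^{3/5})$ lower bound, so the binary guarantee does not survive a third outcome. For agents with at most $k$ actions, the lower bound is $\Omega(\min\{\sqrt{kT},T^{3/5}\})$, which is tight up to a factor $T^{o(1)}$.

## 1 Introduction

A public forecast is used by many decision makers, whose objectives the forecaster does not know. Calibration is the classical way to serve them all, since every agent who best responds to calibrated forecasts has sublinear swap regret [FV97, FV98]. It is also expensive: even for binary outcomes, the calibration error must grow polynomially faster than $\sqrt T$ [QV21].

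Roth and Shi [RS24] proposed to control the swap regret of downstream agents directly. For binary outcomes, Hu and Wu [HW24] obtained the near-optimal rate $O(\sqrt T\log T)$ for all bounded agents at once. Their bound applies to a stronger quantity, the *calibration decision loss* (CDL), and does not depend on the number of actions.

The next case is a two-dimensional outcome space, which includes probability forecasts over three outcomes. For agents with $k$ actions, Roth and Shi obtain $\tilde O(kT^{5/8})$, and Rivkin et al. [R+26] improve this to $\tilde O(\sqrt{kT})$. Both bounds become trivial for rich action sets. To our knowledge, the best previous guarantee independent of $k$ is the $\tilde O(T^{3/4})$ that follows from calibration on a grid. This leaves open whether $\tilde O(\sqrt T)$ is still achievable for all agents and, if it is not, what the right exponent is.

### 1.1 Our Results

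We show that the exponent is $3/5$. Table 1 compares our bounds with prior work.

**Decision loss = rounding + noise (Section 3).** Our forecaster computes a fine forecast and then rounds it, reusing earlier announcements when it can. Its decision loss splits into a rounding error and a noise term. Noise in a bin is costly only when the bin lies near a kink of the agent's value function, and kinks lie on curves of bounded total curvature. It therefore suffices to round accurately while announcing few distinct values near any such curve. This gives CDL at most $T^{3/5+o(1)}$ against an adaptive adversary (Theorem 3.1).

**Online rounding with few points near curves (Section 4).** The main step is to show that such a rounding rule exists, although it knows neither the agent nor the future. A fixed-point argument turns the worst agent into a martingale of convex functions. We then control the running maximum of its curvature along all curves simultaneously. This is an existence proof, and we make no claim of computational efficiency.

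**Serving small and large agents at the same time (Section 5).** On a slowly drifting sequence, agents with three actions force the forecasts to follow the drift. The forecasts then occupy many bins, and an agent with many actions suffers from the noise in each of them (Theorem 5.1). This gives the matching lower bound. It also shows that a guarantee of $\tilde O(\sqrt T)$ for three-action agents costs some other agent $\tilde\Omega(T^{5/8})$.

**Table 1.** Swap regret with three outcomes.

| Agents | Prior work | This paper |
|---|---|---|
| All agents, and CDL: upper bound | $\tilde O(T^{3/4})$, by calibration | $T^{3/5+o(1)}$ (Thm. 3.1) |
| All agents, and CDL: lower bound | $\Omega(\sqrt T)$ | $\Omega(T^{3/5})$ (Cor. 5.2) |
| All agents with $k\ge4$ actions | $\tilde O(\sqrt{kT})$ [R+26] | $\Omega(\min\{\sqrt{kT},T^{3/5}\})$ (Cor. 5.2) |
| One known agent | $\tilde O(T^{2/3})$ [F+25] | $T^{3/5+o(1)}$ (Thm. 3.1) |

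### 1.2 Related Work

**Forecasting for downstream agents.** The closest works are [RS24, HW24, R+26], discussed above. For external regret, U-calibration gives $O(\sqrt T)$ for any fixed number of outcomes [KPST23, LSS24]. Our results show that for swap regret, the exponent changes with the number of outcomes. Our fine forecasts use the conditionally unbiased prediction method of Noarov et al. [NRRX23].

**Full swap regret.** Fishelson et al. [F+25] study one learner with many actions and low-dimensional losses. Their $\tilde O(T^{(d+1)/(d+3)})$ bound for $d$-dimensional structured games applies to a known three-outcome agent with $d=3$. Hu, Schneider and Wu [HSW26] obtain $\tilde O(\sqrt T)$ for Lipschitz convex losses on an interval. In both works the learner observes its own losses.

**Calibration lower bounds.** Stopping early to preserve an accumulated error is an idea of Qiao and Valiant [QV21]; see also [D+25]. The plan of first forcing honest forecasts and then charging for noise also appears in the multicalibration lower bounds of Collina et al. [CLNR26]. We force honesty without contexts, and we place the noise in a separate coordinate.

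## 2 Model

Let $\mathcal Y\subseteq[-1,1]^2$ be a compact convex outcome space. In each round $t\in[T]$, the forecaster draws a forecast $p_t\in\mathcal Y$, and an outcome $y_t\in\mathcal Y$ is revealed. The adversary may choose $y_t$ using all previous rounds, but not the current draw.

An *agent* has a set $\mathcal A$ of actions. We identify an action with its utility $a(y)=a_0+a_1y_1+a_2y_2$, where $a_0,a_1,a_2\in[-1,1]$. The agent's *value function* is $G(x)=\sup_{a\in\mathcal A}a(x)$, defined on all of $\mathbb R^2$. Given a forecast $p$, the agent plays a fixed best response $a_p$, so $a_p(p)=G(p)$.

Let $S=\{p_1,\dots,p_T\}$. For $p\in S$, let $n_p$ be the number of rounds with $p_t=p$, and let $\rho_p$ be the average outcome over these rounds.

**Definition 2.1.** The *swap regret* of an agent is
$$\sup_{\phi:\mathcal A\to\mathcal A}\ \sum_{t=1}^T\big(\phi(a_{p_t})(y_t)-a_{p_t}(y_t)\big).$$
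The *calibration decision loss* [HW24] is
$$\mathrm{CDL}_T=\sup_{\text{agents}}\ \sum_{p\in S}n_p\big(G(\rho_p)-a_p(\rho_p)\big).$$

CDL allows a separate swap for each forecast value, so it bounds the swap regret of every agent.

**Example 2.2 (Three outcomes).** Identify three outcomes with $(1,0)$, $(0,1)$ and $(0,-1)$. Distributions over them correspond to points of the triangle they span. Every decision problem with utilities in $[0,1]$ defines an agent, as does every proper scoring rule with values in $[0,1]$. Conversely, every agent has utilities in $[-2,2]$ on these outcomes.

Let $\mathcal G$ be the set of convex functions on $\mathbb R^2$ that are $1$-Lipschitz for the $\ell_1$ norm. It contains all value functions. For a convex function $G$, write
$$\Delta G(x;v)=G(x+v)+G(x-v)-2G(x).$$
This is linear in $G$ and vanishes for affine $G$. As a function of $v$, it is convex, even, nonnegative, and zero at the origin.

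Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. In Sections 3 and 4, we assume that $T$ exceeds an absolute constant and set
$$\delta=T^{-2/5}.$$
We write $\Gamma$ for a quantity of size $\exp(O(\sqrt{\log T\log\log T}))=T^{o(1)}$.

## 3 Decision Loss = Rounding + Noise

**Theorem 3.1.** *There is a forecaster such that, against every adaptive adversary, $\mathrm{CDL}_T\le\Gamma\,T^{3/5}$ with probability at least $1-1/T$. The same bound holds in expectation.*

### 3.1 Algorithm

**Fine forecasts.** Fix a $1/T$-net $\mathcal P\subseteq\mathcal Y$ for the $\ell_\infty$ norm, with $|\mathcal P|=O(T^2)$. A *rounding rule* $\mathsf R$ is a deterministic map from requests $q_1,\dots,q_t\in\mathcal P$ to an answer $p_t\in\mathcal P$. Algorithm 1 generates the requests so that they are nearly unbiased within each bin that the rule creates.

> **Algorithm 1: Forecasting by online rounding**
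>
> **Sub-routine:** a rounding rule $\mathsf R$.
>
> Set $W_{p,j,\eta}=1$ for all $p\in\mathcal P$, $j\in\{1,2\}$ and $\eta\in\{\pm2^{-i}:2\le i\le2+\lceil\log_2T\rceil\}$. Let $W$ denote the current sum of all weights.
>
> For $t=1,\dots,T$:
>
> 1. For $q\in\mathcal P$, let $\pi_t(q)=\mathsf R(q_1,\dots,q_{t-1},q)$ and $f_t(q)=\sum_{j,\eta}\eta\,W_{\pi_t(q),j,\eta}\,e_j$.
> 2. Draw $q_t$ from a distribution on $\mathcal P$ with $\mathbb E\langle f_t(q_t),y-q_t\rangle\le W/T$ for all $y\in\mathcal Y$.
> 3. Announce $p_t=\pi_t(q_t)$ and observe $y_t$.
> 4. For all $j$ and $\eta$, multiply $W_{p_t,j,\eta}$ by $1+\eta(y_{t,j}-q_{t,j})$.

Define the *noise* of bin $p$ as $\xi_p=\frac1{n_p}\sum_{t:p_t=p}(y_t-q_t)$. The following guarantee is of the kind proved in [NRRX23]. We include a proof in Appendix A.1.

**Lemma 3.2.** *The distribution in step 2 exists. With probability at least $1-1/T$, every $p\in S$ satisfies $\|\xi_p\|_\infty\le C\sqrt{(\log T)/n_p}$.*

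**Where noise is costly.** Noise matters at points where the value function has a large second difference. Such points lie near a few curves.

**Definition 3.3.** A *$(V,\sigma)$-tube* is a set $\{(u,z):|z-\gamma(u)|\le\sigma\}$, where $\gamma$ is a difference of two convex $V$-Lipschitz functions on $\mathbb R$. The image of such a set under exchanging the two coordinates is also called a $(V,\sigma)$-tube.

**Lemma 3.4.** *Let $G\in\mathcal G$, $j\in\{1,2\}$, $0<\sigma\le8$ and $0<\kappa\le1$. The set*
$$\{p\in[-1,1]^2:\Delta G(p;\sigma e_j)>2\kappa\sigma\}$$
*is covered by at most $C/\kappa$ tubes with parameters $(1/\kappa,\sigma)$.*

This is a quantitative form of Zajíček's description of the singular set of a convex function [Zaj79]. The proof is in Appendix A.2.

**The rounding rule.** We run Algorithm 1 with the rule given by the next theorem, which we prove in Section 4.

**Theorem 3.5.** *There is a rounding rule with the following two properties on every request sequence.*

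*(a) For every $G\in\mathcal G$, we have $\sum_{t=1}^T\Delta G(q_t;2(p_t-q_t))\le2T\delta$.*

*(b) Whenever $1\le V\le T$ and $\delta\le\sigma\le V$, every $(V,\sigma)$-tube contains at most $\Gamma\sqrt{V\sigma}/\delta$ points of $S$.*

### 3.2 Analysis: Proof of Theorem 3.1

Assume the event of Lemma 3.2, and fix any agent. The function $D_p=G-a_p$ is convex, nonnegative, and zero at $p$. Let $\bar q_p$ be the average request in bin $p$. Then
$$\rho_p=\bar q_p+\xi_p=\tfrac12(2\bar q_p-p)+\tfrac14(p+4\xi_{p,1}e_1)+\tfrac14(p+4\xi_{p,2}e_2).$$
We bound $D_p$ at each of these three points.

For any $v$, we have $D_p(p+v)\le D_p(p+v)+D_p(p-v)=\Delta G(p;v)$. Next, for a request $q$, let $g(s)=D_p(q+s(p-q))$. Convexity and $g(1)=0$ give $g(0)\le g(-2)/3$ and $g(-1)\le2g(-2)/3$. Hence
$$\Delta G(q;2(p-q))=g(2)+g(-2)-2g(0)\ge\tfrac13g(-2)\ge\tfrac12D_p(2q-p).$$
Jensen's inequality now yields
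$$\sum_pn_pD_p(\rho_p)\le\sum_{t=1}^T\Delta G(q_t;2(p_t-q_t))+\frac14\sum_{j=1}^2\sum_pn_p\,\Delta G(p;4\xi_{p,j}e_j).\tag{1}$$

**Rounding.** The first sum is at most $2T\delta$, by Theorem 3.5(a).

**Noise.** Fix $j$, and let $d_p=\Delta G(p;4\xi_{p,j}e_j)$. The bins with $d_p\le4\delta$ contribute at most $4T\delta$ to $\sum_pn_pd_p$. To each remaining bin, assign the powers of two $\sigma$ and $\kappa$ that satisfy
$$\sigma/2<4|\xi_{p,j}|\le\sigma,\qquad 2\kappa\sigma<d_p\le4\kappa\sigma.$$
Since $|\xi_{p,j}|\le2$ and $4\delta<d_p\le\Delta G(p;\sigma e_j)\le2\sigma$, we have
$$\sigma\le8,\qquad\kappa<1,\qquad\kappa\sigma>\delta.$$
In particular, only $O(\log^2T)$ pairs $(\sigma,\kappa)$ occur.

Fix one pair. By Lemma 3.2, each of its bins has $n_p\le C(\log T)/\sigma^2$, and so $n_pd_p\le C(\log T)\kappa/\sigma$. By Lemma 3.4, these bins lie in $C/\kappa$ tubes. We apply Theorem 3.5(b) to each tube with $V=8/\kappa$, which is allowed because $\delta\le\sigma\le8\le V\le64/\delta\le T$. Absorbing logarithmic factors into $\Gamma$, the pair contributes at most
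$$\Gamma\cdot\frac1\kappa\cdot\frac{\sqrt{\sigma/\kappa}}{\delta}\cdot\frac\kappa\sigma=\frac{\Gamma}{\delta\sqrt{\kappa\sigma}}\le\Gamma\delta^{-3/2}.$$

Since $T\delta=\delta^{-3/2}=T^{3/5}$, the right side of (1) is at most $\Gamma T^{3/5}$ for all agents simultaneously. The bound in expectation follows because $\mathrm{CDL}_T\le8T$ always. ∎

## 4 Online Rounding with Few Points near Curves

This section proves Theorem 3.5. Consider a game with $T$ rounds. In round $t$, a requester chooses $q_t\in\mathcal P$. A rounder then chooses $p_t\in S_{t-1}\cup\{q_t\}$, where $S_{t-1}=\{p_1,\dots,p_{t-1}\}$. The rounder wins if (a) and (b) hold at the end.

This is a finite game of perfect information, so one player has a deterministic winning strategy. It therefore suffices to fix a deterministic requester and give a *randomized* rounder that beats it with positive probability. This use of determinacy is familiar from online algorithms [B+94].

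### 4.1 A Randomized Rounder

The rounder reuses an old point when this is cheap and opens a new one otherwise, as in online facility location [Mey01]. It measures cost by the conditional expectation of the function that will eventually violate (a). That expectation depends on the rounder's own behavior, so we need a fixed point.

With the requester fixed, a history $h$ is a sequence of answers. We define a function $G_h\in\mathcal G$ for every history by backward induction. If $h$ is a complete play that violates (a), let $G_h$ be a function witnessing the violation. For every other complete play, let $G_h=0$.

Now let $h$ have length $t-1$, and let $q$ be the next request. Given $F\in\mathcal G$, call the following answers *allowed for $F$*:

- every $p\in S_{t-1}$ with $\Delta F(q;4(p-q))\le\delta$;
- the point $q$, if $\Delta F(q;4(p-q))\ge\delta$ for all $p\in S_{t-1}$.

At least one answer is allowed. For a distribution $P$ on $S_{t-1}\cup\{q\}$, put $F_P=\sum_pP(p)G_{hp}$, where $hp$ is the history $h$ followed by $p$. For each answer, the set of $P$ such that it is allowed for $F_P$ is closed. Hence the correspondence that sends $P$ to the distributions supported on answers allowed for $F_P$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $P_h$. The rounder plays $P_h$ at $h$, and we set $G_h=F_{P_h}$.

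Let $G$ be the random function attached to the complete play. Let $\mathcal F_t$ be generated by $p_1,\dots,p_{t-1}$, and let $G_t=\mathbb E[G\mid\mathcal F_t]$. By construction, $G_t$ is the function attached to the current history, and $p_t$ is allowed for $G_t$. In particular,
$$p_t\notin S_{t-1}\quad\Longrightarrow\quad\Delta G_t(p_t;4(p-p_t))\ge\delta\ \text{ for all }p\in S_{t-1}.\tag{2}$$

**Lemma 4.1.** *Property (a) fails with probability at most $1/2$.*

*Proof.* Let $U=\{p-q_t:p\text{ is allowed for }G_t\}$. This finite set is $\mathcal F_t$-measurable, and every $v\in U$ has $\Delta G_t(q_t;4v)\le\delta$.

Choose a barycentric spanner of $U$ [AK04]. That is, choose $v_1,v_2\in U$ such that every $v\in U$ equals $\alpha v_1+\beta v_2$ with $|\alpha|,|\beta|\le1$. A pair of maximal absolute determinant works by Cramer's rule. If $U$ spans at most a line, take a longest vector twice. By convexity and evenness,
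$$\Delta G(q_t;2(p_t-q_t))\le\tfrac12\Delta G(q_t;4v_1)+\tfrac12\Delta G(q_t;4v_2).$$
The vectors $q_t,v_1,v_2$ are $\mathcal F_t$-measurable, so the right side has conditional expectation at most $\delta$. Thus $\sum_t\Delta G(q_t;2(p_t-q_t))$ has expectation at most $T\delta$. It exceeds $2T\delta$ whenever (a) fails, and Markov's inequality finishes the proof. ∎

### 4.2 Analysis: Proof of Theorem 3.5

It remains to show that (b) holds with probability at least $3/4$.

**Oscillation.** For a nonempty bounded set $E\subset\mathbb R^2$, define
$$\operatorname{osc}(E)=\inf_a\ \sup_{x\in E}\big(G(x)-a(x)\big),$$
where $a$ ranges over affine functions with $a\le G$ on $\mathbb R^2$. Let
$$w_t(E)=\mathbb E[\operatorname{osc}(E)\mid\mathcal F_t],\qquad w^*(E)=\max_tw_t(E).$$
For each $E$, the process $w_t(E)$ is a nonnegative martingale. We use two elementary facts.

- **(O1)** If every point of $E$ is within $\ell_1$ distance $h$ of $E'$, then $w^*(E)\le w^*(E')+2h$. Indeed, every affine minorant $a$ is $1$-Lipschitz, so $G-a$ is $2$-Lipschitz. Taking $E'$ to be a point gives $w^*(E)\le2\operatorname{diam}(E)$.
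- **(O2)** If $x\pm v\in E$, then $\Delta G_t(x;v)\le2w^*(E)$. Indeed, $\Delta G(x;v)\le(G-a)(x+v)+(G-a)(x-v)$ for every affine minorant $a$.

For an interval, segment or parallelogram $E$, let $\lambda E$ be its dilation by $\lambda$ about its center. The next lemma limits how a single convex function can distribute its oscillation. The lemma after it transfers such limits to running maxima. Both are proved in Appendix B.

**Lemma 4.2.** *The following hold for every $G\in\mathcal G$.*

*(i) If a segment $I$ is cut into $B\ge20$ equal pieces $I'$, then $\sum_{I'}\operatorname{osc}(20I')\le\frac CB\operatorname{osc}(20I)$.*

*(ii) If a parallelogram $E$ is cut into an $N\times N$ grid of equal pieces $Q$, then $\sum_Q\operatorname{osc}(9Q)\le C\operatorname{osc}(20E)$.*

**Lemma 4.3.** *Let $X_1,\dots,X_M$ be nonnegative martingales over a finite horizon, and let $Z^*=\max_t\sum_iX_{i,t}$. For every $z>0$ and integer $\nu\ge1$,*
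$$\Pr\Big[Z^*\le z\ \text{ and }\ \sum_i\max_tX_{i,t}>2\nu z(1+\ln M)\Big]\le2^{-\nu}.$$

**A good event.** There are too many curves for a union bound, so we take one over straight objects only. Let $\mathcal J_N$ be the partition of $[-1,1]$ into $N$ equal intervals. Call a number *admissible* if it is a multiple of $T^{-2}$ of absolute value at most $T^2$. Let $\mathcal R$ consist of the sets
$$\{(u,z):u\in J,\ |z-\alpha-\beta u|\le h\},$$
where $J\in\mathcal J_N$ for some $N\le T$, and $\alpha$, $\beta$ and $h\ge0$ are admissible. We also include their images under exchanging coordinates. These sets are segments when $h=0$ and parallelograms otherwise. There are $T^{O(1)}$ of them, each of diameter $O(T^2)$.

Set $B=\lceil\exp\sqrt{\log T\log\log T}\,\rceil$. We claim that for some $\Lambda=C\log^2T$, with probability at least $3/4$, all of the following hold:
$$\sum_{I'}w^*(20I')\le\Lambda\Big(\frac{w^*(20I)}B+T^{-3}\Big)\tag{3}$$
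for every segment $I\in\mathcal R$ cut into $B$ pieces, and
$$\sum_Qw^*(9Q)\le\Lambda\big(w^*(20E)+T^{-3}\big)\tag{4}$$
for every parallelogram $E\in\mathcal R$ and each of its $2^j\times2^j$ grids with $2^j\le T^3$.

To see this, apply Lemma 4.3 to the martingales $w_t(20I')$ or $w_t(9Q)$. Taking conditional expectations in Lemma 4.2 bounds $Z^*$ by $Cw^*(20I)/B$ or $Cw^*(20E)$, respectively. In particular, $Z^*\le T^3$. Now take $\nu=\lceil C\log T\rceil$ and a union bound over all the inequalities and all powers of two $z\in[T^{-3},2T^3]$. The smallest such $z\ge Z^*$ is at most $2(Z^*+T^{-3})$, which proves the claim.

From now on we assume (3) and (4). Note that $2\le\Lambda\le B$ for large $T$.

**Step 1: points in a parallelogram.** We show that every parallelogram $E\in\mathcal R$ satisfies
$$|S\cap E|\le2+\frac{C\log^3T}{\delta}\,w^*(20E).\tag{5}$$

Starting from $E$, repeatedly split into four equal pieces any piece that contains at least two points of $S$. Each split adds three pieces, so $|S\cap E|$ is at most one plus three times the number of splits.

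Suppose a piece $Q$ is split. It contains two points $p,q\in S$, where $q$ was opened after $p$. The points $q\pm4(p-q)$ lie in $9Q$, so (2) and (O2) give $w^*(9Q)\ge\delta/2$. This is impossible at a depth $j$ with $2^j>T^3$, where $9Q$ has diameter $O(1/T)$. At each of the other $O(\log T)$ depths, (4) allows at most $2\Lambda(w^*(20E)+T^{-3})/\delta$ splits. This proves (5).

**Step 2: oscillation along a curve.** Fix a $(V,\sigma)$-tube as in (b), with curve $\gamma=\gamma_1-\gamma_2$. By symmetry, assume that $\gamma$ is a function of the first coordinate. We may also assume that the tube meets $[-1,1]^2$, so that $|\gamma|\le CV$ on $[-20,20]$. Write $\gamma[J]$ for the graph of $\gamma$ over an interval $J$.

Let $N\le T$. For $J\in\mathcal J_N$ with midpoint $u_J$, take the difference of supporting lines of $\gamma_1$ and $\gamma_2$ at $u_J$. Round its coefficients to admissible numbers, and call the resulting line $\ell_J$. Its error $\varepsilon_J=\sup_{u\in20J}|\gamma(u)-\ell_J(u)|$ satisfies
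$$\varepsilon_J\le\Delta\gamma_1(u_J;20/N)+\Delta\gamma_2(u_J;20/N)+CT^{-2}.$$
The one-dimensional inequality (10) of Appendix B.1 then gives
$$\sum_{J\in\mathcal J_N}\varepsilon_J\le CV/N.\tag{6}$$

Define $\Phi(N)=\sum_{J\in\mathcal J_N}w^*(\gamma[20J])$. Cut an interval $J\in\mathcal J_N$ into $B$ equal pieces $J'$, and note that $20J'\subseteq20J$. Use (O1) to move from $\gamma$ to $\ell_J$, apply (3) to the graph of $\ell_J$ over $J$, and use (O1) to move back. This gives
$$\sum_{J'}w^*(\gamma[20J'])\le2B\varepsilon_J+\frac\Lambda B\big(w^*(\gamma[20J])+2\varepsilon_J\big)+\Lambda T^{-3}.$$
Summing over $J$, using (6), and multiplying by $BN$, we obtain
$$BN\,\Phi(BN)\le\Lambda\cdot N\Phi(N)+CB^2V.$$
By (O1), $\Phi(1)\le CV$. Hence, for $N=B^s\le T$,
$$N\Phi(N)\le CB^2\Lambda^sV\le\Gamma V,\tag{7}$$
where the last step uses $s\le\log T/\log B$.

**Step 3: points in the tube.** Let $N$ be the smallest power of $B$ with $N\ge\sqrt{V/\sigma}$. Then $N\le B\sqrt{V/\sigma}\le BT^{7/10}\le T$.

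The part of the tube over $J\in\mathcal J_N$ lies in a parallelogram $E_J\in\mathcal R$ around $\ell_J$, with $h\le2(\sigma+\varepsilon_J)$. By (O1),
$$w^*(20E_J)\le w^*(\gamma[20J])+C(\sigma+\varepsilon_J).$$
Sum (5) over $J$, and use (6), (7) and $\sigma\ge\delta$. The number of points of $S$ in the tube is at most
$$2N+\frac{C\log^3T}\delta\Big(\Phi(N)+N\sigma+\frac VN\Big)\le\frac{\Gamma\sqrt{V\sigma}}\delta.$$
The factor $\Gamma$ depends only on $T$, and not on the requester.

Thus (b) holds with probability at least $3/4$. Together with Lemma 4.1, the rounder wins with probability at least $1/4$. No deterministic requester is winning, so the rounder has a deterministic winning strategy. ∎

## 5 Serving Small and Large Agents at the Same Time

In this section, $\mathcal Y$ contains the three outcomes of Example 2.2, and the adversary uses only these outcomes. All outcome sequences are fixed in advance.

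**Theorem 5.1.** *Let $1\le m\le T$ be an integer. Suppose a forecaster gives every agent with at most three actions expected swap regret at most $T/m^2$ on every outcome sequence. Then some agent with $2(m+1)$ actions has expected swap regret at least $c\sqrt{mT}$ on some outcome sequence.*

*Proof.* Let $r=1/m$ and $\mu_t=t/(2T)$, and write $y_t=(u_t,z_t)$. For $\theta\in(0,1)$, let $\mathbb P_\theta$ draw the outcomes independently, with $y_t=(1,0)$ having probability $\min\{\mu_t,\theta\}$ and the other two outcomes equally likely. So the first coordinate drifts upward and stops at $\theta$. The assumed guarantee holds in expectation under every $\mathbb P_\theta$. Unmarked probabilities and expectations refer to $\mathbb P_{1/2}$, under which the drift never stops.

Let $x_t$ be the first coordinate of $p_t$, clipped to $[0,1]$. Let $v_t\in\{0,r,\dots,1\}$ be the grid point with $v_t-r/2\le x_t<v_t+r/2$.

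**The forecasts cannot run ahead.** Consider the agent with actions $0$ and $u-\theta$, who plays the second exactly when $x_t>\theta$. Under $\mathbb P_\theta$, swapping the second action for the first has expected gain
$$\sum_t\mathbb P_\theta[x_t>\theta]\,(\theta-\mu_t)_+\le Tr^2.$$
Only rounds with $\mu_t<\theta$ contribute. In those rounds, $x_t$ has the same law under $\mathbb P_\theta$ as under $\mathbb P_{1/2}$. Integrating over $\theta\in(0,1)$ gives $\mathbb E\sum_t(x_t-\mu_t)_+^2\le2Tr^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_t(x_t-\mu_t)_+\le\sqrt2\,Tr.\tag{8}$$

**The forecasts cannot lag behind.** For a grid point $v<1$, consider the agent with actions $v-r/2-u$, $0$ and $u-v-r/2$, omitting the first when $v=0$. With suitable tie-breaking, this agent plays $0$ exactly when $v_t=v$. Swapping $0$ for the last action shows that
$$\mathbb E\sum_t\mathbf 1\{v_t=v\}(\mu_t-v-r/2)\le Tr^2.$$
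For $v=1$, the left side is nonpositive. Summing over $v$ and using $v_t\le x_t+r/2$, we get $\mathbb E\sum_t(\mu_t-x_t)\le2Tr$. Since $|x_t-\mu_t|=(\mu_t-x_t)+2(x_t-\mu_t)_+$, combining this with (8) yields
$$\mathbb E\sum_t|v_t-\mu_t|\le\big(2+2\sqrt2+\tfrac12\big)Tr\le6Tr.\tag{9}$$

**Noise accumulates in many bins.** Consider the agent with actions $(v,s)$, where $v$ is a grid point and $s=\pm1$, and with utility $vu-v^2/2+sz$. It plays $(v_t,s_t)$, where $s_t$ is the sign of the second coordinate of $p_t$ and $\operatorname{sign}0=1$.

Let $Z_v=\sum_t\mathbf 1\{v_t=v\}z_t$. Swapping $(v,s)$ for $(v,\operatorname{sign}Z_v)$ gains $\sum_v|Z_v|-\sum_ts_tz_t$. The last sum has mean zero, so the expected swap regret is at least $\sum_v\mathbb E|Z_v|$.

Let $H_v=\{t:|v-\mu_t|\le12r\}$. This is a fixed interval of at most $n=49Tr$ rounds. Put $Y_v=\sum_{t\in H_v}\mathbf 1\{v_t=v\}z_t$. The partial sums of $Z_v$ form a martingale, and $Y_v$ is the difference of two of them. Hence $\mathbb E|Y_v|\le2\,\mathbb E|Z_v|$.

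By (9) and Markov's inequality,
$$\sum_v\mathbb EY_v^2=\sum_t(1-\mu_t)\Pr\big[|v_t-\mu_t|\le12r\big]\ge T/4.$$
The increments of $Y_v$ are conditionally symmetric and bounded by $1$. The $i$-th increment therefore raises the fourth moment by at most $6(i-1)+1$, so $\mathbb EY_v^4\le3n^2$. Hölder's inequality gives
$$\sum_v\mathbb E|Y_v|\ge\frac{\big(\sum_v\mathbb EY_v^2\big)^{3/2}}{\big(\sum_v\mathbb EY_v^4\big)^{1/2}}\ge\frac{(T/4)^{3/2}}{n\sqrt{3(m+1)}}\ge c\sqrt{mT}.$$
The outcomes are drawn independently of the forecaster's randomness, so some fixed sequence attains this expected regret. ∎

**Corollary 5.2.** *For every forecaster and every $k\ge4$, some agent with at most $k$ actions has expected swap regret $\Omega(\min\{\sqrt{kT},T^{3/5}\})$ on some outcome sequence. In particular, the minimax expected CDL is $\Omega(T^{3/5})$.*

*Proof.* Take $m=\min\{\lfloor k/2\rfloor-1,\lfloor T^{1/5}\rfloor\}$, so that $T/m^2\ge\sqrt{mT}$. If the hypothesis of Theorem 5.1 fails, an agent with at most three actions has the required regret. Otherwise the theorem supplies the agent. ∎

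Theorem 3.1 and Corollary 5.2 show that both CDL and swap regret for all agents have minimax rate $T^{3/5+o(1)}$. The corollary also shows that the $\tilde O(\sqrt{kT})$ bound of [R+26] is optimal, up to logarithmic factors, for $k\le T^{1/5}$. However, no single forecaster is optimal for all $k$, as we see by taking $m=T^{1/4}/\mathrm{polylog}(T)$ in Theorem 5.1.

**Corollary 5.3.** *If a forecaster guarantees expected swap regret $\tilde O(\sqrt T)$ to all agents with at most three actions, then some agent has expected swap regret $\tilde\Omega(T^{5/8})$ on some outcome sequence.*

## 6 Conclusion

Adding a third outcome raises the exponent of downstream swap regret from $1/2$ to $3/5$. Both bounds come from the same tradeoff. Following a drift along a curve requires many forecast values, and an agent whose value function has a kink on that curve pays for the noise at each of them.

Three questions remain. We do not know whether the factor $T^{o(1)}$ can be removed, or whether the rounding rule can be implemented in polynomial time. We also do not determine the exponent for four or more outcomes. Our counting argument relies on Lemma 4.2(ii), which fails in dimension three and above, since there the total oscillation of a quadratic function grows as the grid is refined.

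## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.2

We have $\|f_t(q)\|_1\le W$. For each $y\in\mathcal Y$, a nearest net point $q$ therefore satisfies $\langle f_t(q),y-q\rangle\le W/T$. This payoff is affine in $y$, and $\mathcal Y$ is convex and compact. The minimax theorem gives the distribution in step 2.

Since $|\eta(y_{t,j}-q_{t,j})|\le1/2$, all weights stay positive. Round $t$ changes $W$ by exactly $\langle f_t(q_t),y_t-q_t\rangle$. So the final total weight has expectation at most $(1+1/T)^TW_0\le eW_0$, where $W_0=O(T^2\log T)$ is the initial total.

Let $L=\ln(eTW_0)=O(\log T)$. By Markov's inequality, with probability at least $1-1/T$, every final weight is at most $e^L$. We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and consider both signs of $\eta$. This gives, for all $p$, $j$ and $\eta$,
$$|\eta|\,n_p|\xi_{p,j}|\le4\eta^2n_p+L.$$
If $n_p\ge16L$, choose $|\eta|$ between $\frac12\sqrt{L/n_p}$ and $\sqrt{L/n_p}$ to get $|\xi_{p,j}|\le6\sqrt{L/n_p}$. Otherwise, $|\xi_{p,j}|\le2\le8\sqrt{L/n_p}$. ∎

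### A.2 Proof of Lemma 3.4

By symmetry, take $j=2$. For an integer $i$, define
$$g_i(u)=\min_{|z|\le9}\big(G(u,z)-i\kappa z\big),\qquad\gamma_i=\frac{g_i-g_{i+1}}\kappa.$$
Each $g_i$ is convex and $1$-Lipschitz. So $\gamma_i$ is a difference of two convex $(1/\kappa)$-Lipschitz functions.

Let $p=(u,z_0)$ belong to the set in the lemma. Let $s_-$ and $s_+$ be the slopes of the chords of $G(u,\cdot)$ over $[z_0-\sigma,z_0]$ and $[z_0,z_0+\sigma]$. They lie in $[-1,1]$, and $s_+-s_->2\kappa$. Hence some $i$ with $|i|\le1/\kappa$ satisfies
$$s_-<i\kappa<(i+1)\kappa<s_+.$$
For $s\in(s_-,s_+)$, the convex function $z\mapsto G(u,z)-sz$ is larger at $z_0\pm\sigma$ than at $z_0$. Its minimizers therefore lie in $[z_0-\sigma,z_0+\sigma]\subseteq[-9,9]$.

Let $z'$ and $z''$ be minimizers for $s=i\kappa$ and $s=(i+1)\kappa$. Evaluating each objective at the other minimizer gives
$$g_{i+1}(u)\le g_i(u)-\kappa z',\qquad g_i(u)\le g_{i+1}(u)+\kappa z''.$$
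Thus $z'\le\gamma_i(u)\le z''$, and $|z_0-\gamma_i(u)|\le\sigma$. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.2

Let $u_1,\dots,u_N$ be the midpoints of the intervals of $\mathcal J_N$. Let $h=b/N$ for a positive integer $b$. If $f$ is convex, and $\lambda$-Lipschitz on $[-1-h,1+h]$, then
$$\sum_{i=1}^N\Delta f(u_i;h)\le\frac{2b^2\lambda}N.\tag{10}$$
Indeed, $\Delta f(u_i;h)$ is at most $h$ times the mass that the measure $f''$ gives to $(u_i-h,u_i+h)$. Every point lies in at most $b$ of these intervals, and their union has mass at most $2\lambda$.

We also note that a convex function with values in $[0,w]$ on $[-20,20]$ is $w$-Lipschitz on $[-19,19]$.

Finally, taking $a$ to be a supporting affine function of $G$ at $x$ shows that
$$\operatorname{osc}(x+[-1,1]v)\le\Delta G(x;v),\tag{11}$$
$$\operatorname{osc}(x+[-1,1]v_1+[-1,1]v_2)\le\tfrac12\Delta G(x;2v_1)+\tfrac12\Delta G(x;2v_2).\tag{12}$$
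For (12), write each vertex $x\pm v_1\pm v_2$ as the midpoint of $x\pm2v_1$ and $x\pm2v_2$.

*(i)* Write $I=x+[-1,1]v$. Take any affine minorant $a$ of $G$, and let $w=\sup_{20I}(G-a)$. The function $f(u)=(G-a)(x+uv)$ is $w$-Lipschitz on $[-19,19]$. By (11), and by (10) with $N=B$ and $b=20$,
$$\sum_{I'}\operatorname{osc}(20I')\le\sum_{i=1}^B\Delta f(u_i;20/B)\le\frac{800\,w}B.$$
Take the infimum over $a$.

*(ii)* Write $E=x+[-1,1]v_1+[-1,1]v_2$. Take any affine minorant $a$, and let $w=\sup_{20E}(G-a)$. By (12), a piece $Q$ with center $x_Q$ satisfies
$$\operatorname{osc}(9Q)\le\tfrac12\Delta G(x_Q;18v_1/N)+\tfrac12\Delta G(x_Q;18v_2/N).$$
Apply (10) with $b=18$ to $G-a$ along each of the $N$ rows and $N$ columns of centers. Each contributes at most $Cw/N$. Sum these contributions and take the infimum over $a$. ∎

### B.2 Proof of Lemma 4.3

The proof combines Doob's maximal inequality with the standard stopping-time iteration behind the John–Nirenberg inequality.

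Let $Y_{i,t}=X_{i,t}$ as long as $\sum_jX_{j,s}\le z$ for all $s\le t$, and let $Y_{i,t}=0$ afterwards. These are nonnegative supermartingales with $\sum_iY_{i,t}\le z$. For a stopping time $\tau$, the maximal inequality gives
$$\mathbb E\Big[\sum_i\max_{t\ge\tau}Y_{i,t}\ \Big|\ \mathcal F_\tau\Big]\le\sum_i\Big(\frac zM+\int_{z/M}^z\frac{Y_{i,\tau}}x\,dx\Big)\le z(1+\ln M)=:A.$$

Let $\tau_0$ be the initial time. Let $\tau_{j+1}$ be the first $t>\tau_j$ with $\sum_i\max_{\tau_j\le s\le t}Y_{i,s}>2A$, or $\infty$ if there is none. By Markov's inequality, $\Pr[\tau_{j+1}<\infty\mid\tau_j<\infty]\le1/2$. Hence $\Pr[\tau_\nu<\infty]\le2^{-\nu}$.

If $\tau_\nu=\infty$, the horizon splits into at most $\nu$ blocks $[\tau_j,\tau_{j+1})$, and the maxima over each block sum to at most $2A$. So $\sum_i\max_tY_{i,t}\le2\nu A$. On the event $Z^*\le z$, the processes $Y_i$ and $X_i$ coincide. ∎
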